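# AN INTERIOR TECHNIQUE WITHOUT PARAMETERS THAT SOLVES SMOOTH CONVEX PROGRAMS WITH NEARLY THE FEWEST EVALUATIONS

Claude

*Autonomous unpublished manuscript*

Consider convex programs with $m$ constraints, Lipschitz continuous $p$th derivatives, an interior starting point, and a bounded level set. Suppose that information can be obtained only at interior points that improve on the start. Up to logarithmic factors, the worst-case number of evaluations needed by a deterministic method, in unrestricted dimension, is shown to be $\kappa^{2/(3p+1)}+\min\{\sqrt m,\kappa^{1/(p+1)}\}$, where $\kappa$ is a normalized reciprocal accuracy. The second term is the price of staying inside. The bound is attained by a technique that is given no constants of the problem and no schedule. Arithmetic between evaluations is not counted.

THE SUBJECT of this paper is the convex program

$$(A):\quad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0\qquad (i=1,\dots,m).$$

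Fiacco and McCormick[1] removed the parameter from the function $P=f+r\sum 1/g_i$ by passing to

$$Q(x,x^k)=1/[f(x^k)-f(x)]+\textstyle\sum_i 1/g_i(x),$$

an instance of Huard's method of centers.[2] A minimization of $P$ may range over the whole interior of the feasible region, while a minimization of $Q$ is confined to the part below the current level of $f$. They asked whether the resulting problems, the first one in particular, are harder than those for $P$, and whether extrapolation can be made to work for them.

We study these questions without fixing a minimization routine. A *trial* consists of a point $x$ and a level $t$. It is *admitted* if $f(x)<t$ and every $g_i(x)>0$, and it then returns the values and derivatives through order $p$ of all the functions. Otherwise it is *refused* and returns nothing. Both kinds are counted, and the data at the starting point $x^0$ are given. A *$Q$-method* uses only levels $t\le f(x^0)$. A *$P$-method* may use $t=\infty$. An *unrestricted* method is never refused.

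Without constraints, the best order for accuracy $\epsilon$ is $\epsilon^{-2/(3p+1)}$.[3–6] With constraints, Deng, Lan, and Lin[7] attain this order for $p=1$ without parameters, using infeasible points. Doikov and Nesterov[8] treat higher derivatives and accelerate a second-order method to the rate $k^{-3}$. For an interior second-order method, Hamad and Hinder[9] recently obtained $\epsilon^{-2/3}$, apart from logarithms and with constants depending on $m$. The $\sqrt m$ bounds of Renegar[10] and of Nesterov and Nemirovskii[11] require linear constraints or self-concordance. To our knowledge, the joint dependence on $m$ and $\epsilon$ had not been determined for $P$-methods or $Q$-methods with $p\ge2$.

Several ingredients below are borrowed. The outer iteration is a feasible level method; compare reference 12. The inner iteration shortens an aggregate gradient, as in the methods of Wolfe[13] and Kiwiel,[14] and its length scales are those of acceleration with a ball oracle.[15] Lowering new minorants to keep inexact information consistent is an idea of Kerger, Molinaro, Jiang, and Basu.[16] Extrapolation of minimizers goes back to reference 17, and Dorn[18] also uses extrapolation to reduce the cost of auxiliary problems. The new step is to show that a failed extrapolation always forces a definite shortening of the aggregate gradient, even when a single constraint out of many is responsible.

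The next section states the upper bound and reduces it to a centering lemma, which is proved in the third section. The fourth section gives the lower bounds and compares the classes of methods. The last describes the scope of the results.

## THE COMPLEXITY THEOREM

Let $R$ be the feasible set, in a Euclidean space of any dimension, and let $R_0=\{x\mid f(x)\le f(x^0)\}$. We impose four conditions.

C1. The functions $f,-g_1,\dots,-g_m$ are convex on the whole space.

C2. Their $p$th derivatives ($p\ge1$) are Hölder continuous in operator norm, with exponent $\nu\in(0,1]$ and constants $L_0,L_1,\dots,L_m$. Put $q=p+\nu$.

C3. Every $g_i(x^0)>0$. We scale the constraints so that $g_i(x^0)=1$.

C4. $R\cap R_0$ is bounded.

Let $v_0$ be the optimal value, and assume $\Delta\equiv f(x^0)-v_0>0$. For $0<\epsilon<\Delta$ define

$$D=\max_{x\in R\cap R_0}|x-x^0|,\qquad K=\max\{L_0,\Delta L_1,\dots,\Delta L_m\},\qquad \kappa=KD^q/\epsilon .$$

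The technique begins at $x^1=x^0-r_1\nabla f(x^0)/|\nabla f(x^0)|$. Here $r_1$ is the first of $1,\frac12,\frac14,\dots$ for which $f(x^1)\le f(x^0)-r_1|\nabla f(x^0)|/2$ and all $g_i(x^1)\ge\frac12$. Let $G$ be the maximum over $R\cap R_0$ of $D|\nabla f|/\Delta$ and the $D|\nabla g_i|$, and put

$$\lambda=\log[3+m+\kappa+G+\Delta/\epsilon+(1+D)/r_1].$$

The letter $C$ denotes constants depending only on $p$.

THEOREM 1. (a) *There is a deterministic $Q$-method, depending only on $p$, whose levels $t$ never increase and which has the following property. Under* C1–C4, *for every $\epsilon\in(0,\Delta)$, it holds an interior point $x$ with $f(x)<t\le v_0+\epsilon$ after at most*

$$C\lambda^6\left[1+\kappa^{2/(3q-2)}+\min\{\sqrt m,\ \kappa^{1/q}\}\right]\tag{1}$$

*trials.*

(b) *An unrestricted variant satisfies* (1) *with the minimum term deleted.*

NOTE. The method is not told $\nu$, $L_i$, $D$, $\Delta$, $G$, or $\epsilon$.

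The proof rests on the following lemma.

LEMMA 1. *Let $h_1,\dots,h_M$ be convex and satisfy* C2 *with constant $L$. Put $F=\max_i h_i$, and let trials be admitted where $F<0$. Suppose $F(x^c)\le-1$ and $r>0$. There is a procedure that, given $x^c$ and $r$, returns either*

(S) *an admitted point $x'$ with $|x'-x^c|\le r$ and $F(x')\le-2$, or*

(F) *the correct assertion that $F>-60$ on the ball of radius $3r$ about $x^c$.*

*Let $\Gamma$ bound every $r|\nabla h_i(x^c)|$, and every $-h_i$ on $\{F<0\}$. Put $\bar\kappa=Lr^q$ and $\bar\lambda=\log(3+M+\bar\kappa+\Gamma)$. The number of trials is at most*

$$C\bar\lambda^4\left[1+\bar\kappa^{2/(3q-2)}+\min\{\sqrt M,\bar\kappa^{1/q}\}\right].\tag{2}$$

*If trials are never refused, the minimum term may be deleted.*

*Proof of Theorem 1.* The method keeps a point $x$, a level $t$, a margin $e$, and a radius $r$. With $\sigma=e/[120e+f(x^0)-t]$, they satisfy

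$$f(x)\le t-e,\qquad g_i(x)\ge\sigma,\qquad |x-x^0|\le r.\tag{3}$$

Initially $x=x^1$, $t=f(x^0)$, $e=t-f(x^1)$, and $r=r_1$. The method repeatedly applies Lemma 1, with $x^c=x$, to the functions $(f-t)/e$ and $-g_i/\sigma$.

- After (S), it moves to $x'$ and doubles $e$. It also doubles $r$ if $|x'-x^0|>r$.
- After (F), it lowers $t$ by $e/2$ and then halves $e$.

Since $\sigma$ at most doubles in the first case and does not increase in the second, (3) is preserved. Also $r\le2D$ and $e+f(x^0)-t\le\Delta$.

Let $\tilde x$ minimize $f$ over the feasible points within $2r$ of $x^0$, and put $\omega=t-f(\tilde x)>0$. Moving from $x$ the fraction $r/(2D)$ of the way to a solution shows that

$$\omega\ge (t-v_0)\,r/(2D).\tag{4}$$

Suppose (F) occurs. The point $z=(1-60\sigma)\tilde x+60\sigma x^0$ is within $3r$ of $x$ and has all $g_i(z)\ge60\sigma$. Hence $f(z)>t-60e$. On the other hand,

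$$f(z)\le f(\tilde x)+60\sigma[\omega+f(x^0)-t]\le f(\tilde x)+\omega/2+60e.$$

Thus (F) implies

$$\omega<240e.\tag{5}$$

Consider the calls made while $t-v_0>\epsilon$. Initially $e/r\ge|\nabla f(x^0)|/2\ge\Delta/(2D)$. Outcome (S) does not decrease $e/r$. By (4) and (5), outcome (F) leaves

$$e/r\ge\epsilon/(960D).$$

This inequality therefore holds at every such call. Since $1/\sigma\le120\Delta/e$, it gives $\bar\kappa\le120Kr^q/e\le C\kappa$. We may take $\Gamma=C(1+G)\Delta/e$, so $\bar\lambda\le C\lambda$.

Each of $r$ and $e$ takes at most $C\lambda$ values. For a fixed pair $(r,e)$, outcome (F) occurs at most 480 times, by (5), because each occurrence lowers $\omega$ by $e/2$. Between two outcomes (S) at $(r,e)$ there is an outcome (F) at $(r,2e)$. Hence there are at most $C\lambda^2$ calls, and both parts follow from Lemma 1. ∎

## CENTERING BY EXTRAPOLATION

This section proves Lemma 1. Fix $\eta=10^{-p-2}$. For $N=2,4,8,\dots$, the procedure makes one *attempt* of type I and one of type II, until some attempt returns an answer. The unrestricted variant uses type III alone.

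An attempt works with the rescaled functions

$$H_i(z)=N^2h_i\big(x^c+rz/(10N^{3/2})\big),\qquad H=\max_iH_i.$$

Thus $H(0)\le-N^2$. All points below are in these coordinates. Put $\theta=\bar\kappa N^{2-3q/2}$, a number used only in the analysis. The Taylor polynomial $T_i$ of degree $p$ of $H_i$ at a point $w$ satisfies

$$|H_i(z)-T_i(z)|\le\theta|z-w|^q,\qquad |\nabla H_i(z)-\nabla T_i(z)|\le\theta|z-w|^{q-1}.\tag{6}$$

For $u\in\mathbb R^M$ define

$$\psi(u)=\min_{\tau>\max u_i}\Big\{\tau-\sum_i\log(\tau-u_i)\Big\}\ \text{ in type I},\qquad \psi(u)=\max_iu_i\ \text{ in types II and III}.$$

In each case $\psi$ is convex and nondecreasing, its subgradients are probability vectors, and $\psi(u)\le1+\max u_i$. In type I the gradient has components $\pi_i=1/(\tau-u_i)$ at the minimizing $\tau$, and $\tau\le M+\max u_i$.

**The state.** An attempt keeps an admitted point $x$, affine functions $A_i\le H_i$, an offset $c$, and a vector $\pi\in\partial\psi(u)$, where $u_i=A_i(x)$. The *aggregate gradient* is

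$$d=\textstyle\sum_i\pi_i\nabla A_i .$$

Initially $x=0$ and $A_i$ is the tangent of $H_i$ there. With $d_0$ the initial aggregate gradient, put

$$n=\lceil 6N+(4N/\eta)\log(2+|d_0|^2)\rceil,\qquad b=\eta N^2/(4n).$$

The offset starts at $b$ and grows by $b$ at each step. At most $n$ steps are made, so $c+b\le\eta N^2/2$ throughout.

Initially and after each step, three checks are made in order.

1. If $H(x)\le-2N^2$ and $|x|\le10N^{3/2}$, return (S).
2. If $|d|^2<2N$, return (F) provided that $\sum\pi_iA_i(z)>-60N^2$ for all $|z|\le30N^{3/2}$. If this proviso fails, abandon the attempt.
3. If $n$ steps have been made, abandon the attempt.

Any answer returned is correct, whatever the value of $N$.

**The auxiliary function.** During a step, $|d|^2\ge2N$. For $0<a\le2N$ put $s=a/|d|^2\le1$ and $y(a)=x-sd$. For a point $z$ and a scalar $\gamma$, let

$$U_i=\max\{A_i(z),\ H_i(z)-c-\gamma\},$$

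$$J_a(z,\gamma)=\psi(U)-\psi(u)+\frac{|z-x|^2}{2s}+\frac{\gamma^2}{2b^2}+\frac a2 .\tag{7}$$

Because $\pi\cdot(A(z)-u)=d\cdot(z-x)$, this is a sum of four nonnegative terms:

$$J_a=[\psi(U)-\psi(u)-\pi\cdot(U-u)]+\pi\cdot(U-A(z))+\frac{|z-y(a)|^2}{2s}+\frac{\gamma^2}{2b^2}.\tag{8}$$

Let $V(a)$ be its minimum.

To *test* $a$, make a trial at a predicted point $w$ with $|w-y(a)|\le\frac12$. If it is admitted, form $\hat J_a$ by replacing each $H_i$ with its Taylor polynomial $T_i$ at $w$. Identity (8) also holds for $\hat J_a$. Let $\hat V(a)$ be the minimum of $\hat J_a$ over $|z-w|\le1$ and all $\gamma$. The test *passes* if $w$ is admitted and $\hat V(a)\le\eta$. By (8), a minimizer then satisfies

$$|z-y(a)|\le\sqrt{2\eta},\qquad|\gamma|\le b\sqrt{2\eta},\tag{9}$$

and in particular $|z-w|<1$.

**The search.** A step first tests $a=\eta$ with $w=x$, and abandons the attempt if this fails. Set $\bar a=2N$. Let $a$ be the last value that passed and $z$ its minimizer. While $a<N$ and $\bar a-a>\eta/2$, put

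$$\delta=\min\{a/2,\ (\bar a-a)/3\}$$

and test $a+\delta$ with the following predicted point.

- Type I: the linear extrapolation $w=x+(1+\delta/a)(z-x)$.
- Type II: a minimizer, over $|w-y(a+\delta)|\le\frac12$, of the maximum of the Taylor polynomials of the $H_i$ at $x$.
- Type III: $w=y(a+\delta)$.

In type I, (9) gives $|w-y(a+\delta)|\le\frac32\sqrt{2\eta}<\frac12$, as required. If the test passes, $a+\delta$ replaces $a$. If it fails, $a+2\delta$ replaces $\bar a$.

Each test multiplies $a$ by $\frac32$ or multiplies $\bar a-a$ by at most $\frac23$. The search therefore takes at most $C\log N$ trials. The step is called *long* if the search ends with $a\ge N$, and *short* otherwise.

**The update.** Let $(z,\gamma)$, $s$, and $T_i$ belong to the last test passed. Put $u_i'=\max\{A_i(z),T_i(z)-c-\gamma\}$. Apart from smooth terms, $\hat J_a$ is a finite convex function of a smooth map, and the minimizer is interior. The first-order conditions therefore give $\pi'\in\partial\psi(u')$ and $\alpha_i\in[0,1]$ with

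$$\hat d\equiv\frac{x-z}{s}=\sum_i\pi_i'[(1-\alpha_i)\nabla A_i+\alpha_i\nabla T_i(z)],\qquad \frac{\gamma}{b^2}=\sum_i\pi_i'\alpha_i.\tag{10}$$

Here the weights $1-\alpha_i$ and $\alpha_i$ are positive only on terms that attain the maximum defining $u_i'$.

Make a trial at $z$. Abandon the attempt unless $H(z)<0$ and $T_i(z)-c-\gamma\le H_i(z)$ for all $i$. Otherwise define

$$A_i'(v)=(1-\alpha_i)A_i(v)+\alpha_i[T_i(z)-c-\gamma+\nabla H_i(z)\cdot(v-z)].\tag{11}$$

Then $A_i'\le H_i$ and $A_i'(z)=u_i'$. The new state is $(z,A',c+b,\pi')$, with aggregate gradient $d'$.

**Analysis.** Call an attempt *adequate* if

$$N\ge100,\qquad n\le N^{3/2},\qquad\theta\le b\sqrt\eta/10,\tag{12}$$

and if, in addition,

$$M\log[(\Gamma+1)N^2]\le N^2/20\ \text{ in type I},\qquad\theta(2\sqrt N)^q\le N^2/10\ \text{ in type II}.\tag{13}$$

We shall show that every state of an adequate attempt satisfies

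$$H_i(x)-u_i\le c-\theta,\qquad\psi(u)\le-3N^2/4.\tag{14}$$

This is true initially. Lemmas 2 to 4 concern one step of an adequate attempt, begun from a state satisfying (14).

In type I, we have $-\Gamma N^2-c\le u_i<0$, so $\tau-u_i\le(\Gamma+1)N^2$. By (13),

$$\max u_i<\tau\le\psi(u)+N^2/20\le-N^2/2.\tag{15}$$

Writing $S_i=-u_i$, we obtain $S_i\ge N^2/2$, $1/\pi_i\le S_i$, and $c+b\le\eta S_i$.

LEMMA 2. *Suppose that $J_a(z,\gamma)\le\eta$, or that $\hat J_a(z,\gamma)\le\eta$ with $|z-w|\le1$. Then in type I*

$$A_i(z)-u_i\le S_i/5,\qquad 0\le H_i(z)-A_i(z)\le2\eta S_i,\tag{16}$$

*and in types II and III, $H(z)\le-N^2/2$. In every case $H(z)<0$.*

*Proof.* Let $U$ be the vector occurring in $J_a$ or $\hat J_a$, as appropriate. By (6) and (8), $H_i(z)\le U_i+c+b$. By (7), $\psi(U)\le\psi(u)+\eta$. These facts and (14) settle types II and III.

In type I, let $\tau'$ attain $\psi(U)$ and put $\xi_i=\pi_i(\tau'-U_i)$. Direct calculation gives

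$$\pi\cdot(U-u)=\tau'-\tau-\textstyle\sum_i(\xi_i-1),$$

and shows that the first term of (8) equals $\sum(\xi_i-1-\log\xi_i)$. Hence $|\xi_i-1|\le1/10$. Since $\pi\cdot(U-u)\le\psi(U)-\psi(u)\le\eta$, we get $\tau'-\tau\le M\le S_i/10$. Therefore

$$A_i(z)-u_i\le U_i-u_i=\tau'-\tau+(1-\xi_i)/\pi_i\le S_i/5.$$

The second term of (8) gives $U_i-A_i(z)\le\eta S_i$, and the rest of (16) follows. ∎

LEMMA 3. *The first test of the step passes. If $V(a+2\delta)\le\eta/2$, the test of $a+\delta$ passes. A short step ends with $\hat V(a)\ge\eta/8$.*

*Proof.* By (14), $U=u$ at $(z,\gamma)=(x,0)$. Thus $V(a)\le a/2$. For $0<\beta\le1$, convexity and (7) give $J_{\beta a}(x+\beta(z-x),\beta\gamma)\le\beta J_a(z,\gamma)$. Also $J_a-a/2$ is nonincreasing in $a$. Consequently

$$0\le V(a')-V(a)\le(a'-a)/2\qquad(a\le a').\tag{17}$$

On $|z-w|\le1$, raising $\gamma$ by $\theta$ compensates for exchanging $H_i$ and $T_i$ in either direction. By (8), the two changes together raise the square root of the function value by at most $\theta/b\le\sqrt\eta/10$. Hence $\sqrt V\le\sqrt{\hat V}+\sqrt\eta/10$. If $V\le\eta$, the minimizer of $J$ lies in the ball, and also $\sqrt{\hat V}\le\sqrt V+\sqrt\eta/10$. For an admitted $w$, therefore,

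$$V\le\eta/2\ \text{ implies }\ \hat V\le\eta,\qquad V\ge\eta/4\ \text{ implies }\ \hat V\ge\eta/8.\tag{18}$$

This proves the first assertion. For the second, by (17) and (18), it suffices to show that $w$ is not refused. In type III there is nothing to prove.

In type II, the minimizer of $J_{a+\delta}$ is a candidate for $w$, and it has $H\le-N^2/2$ by Lemma 2. All candidates lie within $2\sqrt N$ of $x$. Thus (6) and (13) give $H(w)\le-N^2/2+N^2/5<0$.

In type I, let $z^+$ be the point minimizing $J_{a+2\delta}$, and put

$$z^-=x+(1-2\delta/a)(z-x),\qquad v=\tfrac12(z^-+z^+)-z.$$

The points $z^-,z,z^+$ lie within $\sqrt{2\eta}$ of $y(a-2\delta),y(a),y(a+2\delta)$, respectively, where $y(0)=x$. Hence $|v|\le2\sqrt{2\eta}<\frac12$.

The function $\phi_i=H_i-A_i$ is convex and nonnegative. By (14) and (16), it is at most $2\eta S_i$ at $x$, $z$, and $z^+$, and therefore on the segment from $z$ to $z+v$. For $-2\le\rho\le1$, (6) shows that $\phi_i(z+\rho v)$ is within $\theta\le\eta S_i$ of a polynomial in $\rho$ of degree at most $p$. By the extremal property of the Chebyshev polynomials, such a polynomial is at most $10^p$ times as large at $-2$ as its maximum modulus on $[0,1]$. It follows that

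$$\phi_i(z-2v)\le4\cdot10^p\eta S_i=S_i/25.$$

Now $w=\frac12z^++\frac12(z-2v)$, so $\phi_i(w)\le S_i/25$. By (16), $A_i(w)\le-S_i+\frac32\cdot\frac15S_i$. Hence $H_i(w)<0$ for every $i$, as required.

Finally, a short step ends with $\bar a<2N$, so $\bar a$ was set by a failed test. The second assertion gives $V(\bar a)>\eta/2$. Then (17) gives $V(a)\ge\eta/4$, and (18) applies. ∎

LEMMA 4. *The step is completed, the new state satisfies the first inequality of* (14), *and*

$$\psi(u')\le\psi(u)-a/2+\eta,\qquad |d'|^2\le|d|^2\,[1-2\hat V(a)/a].\tag{19}$$

*Proof.* By Lemma 2, $H(z)<0$. By (10), $\gamma\ge0$, so the other condition of the update holds because $c\ge\theta$. By (9) and (12),

$$H_i(z)-u_i'\le c+\gamma+\theta\le(c+b)-\theta.$$

The first inequality of (19) follows from (7).

At $v=x$, convexity and (14) bound the bracket in (11) by $H_i(x)+\theta-c-\gamma\le u_i-\gamma$. Thus $u_i\ge A_i'(x)+\alpha_i\gamma$. Using (10), we obtain

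$$\psi(u)-\psi(u')\ge\pi'\cdot(u-u')\ge s\,d'\cdot\hat d+\gamma^2/b^2 .$$

Substitution in (7) yields

$$\hat V(a)\le\frac s2\left(|d|^2-|d'|^2+|d'-\hat d|^2\right)-\frac{\gamma^2}{2b^2}.$$

By (6), (10), and (11), $|d'-\hat d|\le\theta\sum\pi_i'\alpha_i=\theta\gamma/b^2\le\gamma/b$. Since $s\le1$, the last term absorbs this error. Hence $2\hat V(a)\le s(|d|^2-|d'|^2)$, which is the second inequality of (19). ∎

*Proof of Lemma 1.* Consider an adequate attempt. Summing (19) over the steps made so far gives

$$\psi(u)\le1-N^2+n\eta-\tfrac12\textstyle\sum a\le-3N^2/4-\tfrac12\sum a.$$

This completes the induction for (14).

As long as $H(x)>-2N^2$, (14) and (15) give $\psi(u)>-3N^2$, so $\sum a<5N^2$. A step moves $x$ by at most $a/\sqrt{2N}+1$, and $a\le2N$. Thus $|x|\le5N^{3/2}$ up to and including the first state with $H(x)\le-2N^2$. At such a state, (S) is returned.

Suppose instead that $H(x)>-2N^2$ and $|d|^2<2N$. We have $\pi\cdot u=\tau-M$ in type I and $\pi\cdot u=\max u_i$ otherwise. In either case $\pi\cdot u>-3N^2$. For $|z|\le30N^{3/2}$ it follows that

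$$\textstyle\sum\pi_iA_i(z)>-3N^2-\sqrt{2N}\cdot35N^{3/2}>-60N^2,$$

and (F) is returned.

Until one of these events occurs, there are fewer than $5N$ long steps. By Lemmas 3 and 4, no step increases $|d|^2$, and each short step multiplies it by at most $1-\eta/(4N)$. So there are at most $(4N/\eta)\log(2+|d_0|^2)$ short steps. The total is less than $n$. Hence an adequate attempt returns an answer.

It remains to locate an adequate $N$. Since $|d_0|\le\Gamma N^2$, we have $n\le CN\log(3+\Gamma N)$ and $b\ge N/[C\log(3+\Gamma N)]$. The last condition of (12) thus holds when

$$N^{(3q-2)/2}\ge C\bar\kappa\log(3+\Gamma N).$$

Let $N_*$ be $\bar\lambda^2$ times the bracket in (2), multiplied by a sufficiently large constant. Because $(3q-2)/2>\frac12$, (12) holds for $N_*\le N\le2N_*$. Condition (13) then holds for type I if the minimum in (2) is $\sqrt M$, and for type II if it is $\bar\kappa^{1/q}$. Type III needs no such term.

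An attempt with $N\le2N_*$ uses at most $Cn\log N\le CN\bar\lambda^2$ trials. Summing over powers of two gives (2). ∎

## RELATION BETWEEN THE P-METHODS AND THE Q-METHODS

Both terms of (1) are necessary. In the next theorem, to solve a problem means to produce a feasible point with $f\le v_0+\epsilon$, and $c_p>0$ depends only on $p$.

THEOREM 2. *Let $m\ge1$ and $\kappa_0\ge1$. Consider the problems that satisfy* C1–C4 *with at most $m$ constraints and with $\kappa\le\kappa_0$.*

(a) *If a $P$-method or a $Q$-method, possibly randomized, solves each of them in $T$ trials with probability at least $\frac12$, then $T+1\ge c_p\min\{\sqrt m,\kappa_0^{1/q}\}$.*

(b) *For $Q$-methods, the bound in* (a) *holds already on a family of problems that one $P$-method solves exactly with a single trial.*

(c) *If $\nu=1$ and a deterministic method, even an unrestricted one, solves each of them in $T$ trials, then $T+1\ge c_p\kappa_0^{2/(3p+1)}$.*

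*Proof.* (a) Fix a convex $C^\infty$ function $\beta$ that vanishes on $(-\infty,0]$, is affine on $[\frac12,\infty)$, and has $\beta(1)=12$. Then $0\le\beta'\le24$.

For an integer $k\ge1$ put $\mu=24k^2$. Draw distinct indices $i_0,\dots,i_{k-1}$ uniformly from $\{1,\dots,\mu\}$. Let $\beta_{i_j}(\xi)=\beta(\xi-j)$, and let $\beta_i=0$ for the other indices. Starting from the origin, minimize $f=\zeta-\xi/k$ subject to

$$\xi\le k,\qquad\zeta\ge-\tfrac18,\qquad\sum_{i=1}^{\mu}w_i\le1,\qquad W_i\equiv1+\zeta+\mu w_i\ge\beta_i(\xi)\quad(i=1,\dots,\mu).$$

Since $\sum\beta_i(k)\le\mu$, the point $\xi=k$, $\zeta=-\frac18$, $w_i=\beta_i(k)/\mu$ is feasible. Thus $v_0=-\frac98$.

On $R\cap R_0$ we have $|\xi|\le k$, $|\zeta|\le1$, and $w_i\ge-2/\mu$, whence $\sum|w_i|\le5$. So $D\le7k$ and $K\le C$. Take $\epsilon=\frac9{16}$. Then $\kappa\le Ck^q$, and a point that solves the problem has $\xi\ge7k/16$.

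Consider a trial of a $Q$-method. We may assume that it satisfies the first three constraints, $f\le0$, and all $W_i\ge0$, since otherwise it is refused whatever the indices are. Then $\sum W_i\le3\mu$, so at most $\mu/4$ indices have $W_i>12$.

Disclose to the method the hidden indices not yet disclosed, in order, stopping at the first $i_j$ with $W_{i_j}\le12$ or when none remain. Each is uniform among at least $\mu/2$ possibilities, so it ends the disclosure with conditional probability at least $\frac12$. On average, at most two indices are disclosed per trial.

Suppose the disclosure stops at $i_j$ with $W_{i_j}\le12$. If $\xi\ge j+1$, the trial is refused on account of constraint $i_j$. If $\xi<j+1$, every undisclosed $\beta_i$ vanishes near the trial point. In both cases the reply depends only on disclosed indices, so the others remain uniformly distributed. Moreover, at a feasible trial point, $\xi$ is at most the number of indices disclosed.

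Count the output as one more trial. By Markov's inequality, the probability of success is at most $32(T+1)/(7k)$. Hence $T+1\ge k/10$. Choose $k$ as large as the conditions $24k^2+4\le m$ and $Ck^q\le\kappa_0$ permit. If no $k\ge1$ qualifies, the assertion is trivial for small $c_p$.

For $P$-methods, add the constraint $\zeta\le1$. The restriction $f\le0$ on trials was used only to obtain this inequality.

(b) Without the added constraint, the point $\xi=k-\frac12$, $\zeta=24k$, $w=0$ is interior. The numbers $\beta(k-\frac12-j)$ are positive and distinct, so one trial there identifies every $i_j$.

(c) This follows from the theorem of Arjevani, Shamir, and Shiff.[3] It states that for every deterministic method using derivatives through order $p$, and all $L,D',\epsilon>0$, there is a convex function in sufficiently high dimension with the following properties. Its $p$th derivative is $L$-Lipschitz, it has a minimizer within $D'$ of the start, and at least a constant (depending on $p$) times $(LD'^{\,p+1}/\epsilon)^{2/(3p+1)}$ points must be generated to reach accuracy $\epsilon$.

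Adjoin the known constraint $1-|x-x^0|^2/(2D')^2\ge0$. It leaves the optimum unchanged and supplies no information. The resulting problem has $D\le2D'$ and $K\le CL$, which proves (c). ∎

NOTE. The factor $\lambda^6$ in (1) is only logarithmic on these problems. In (a), $\lambda\le C\log(k+2)$. The functions of reference 3 consist of a linear term and $(p+1)$st powers of absolute values of linear forms. With $D'=1$, they have $\lambda\le C\log(\kappa_0+2)$.

## WHAT THE CONFINEMENT COSTS

For $\nu=1$, Theorems 1 and 2 give the following deterministic worst-case orders, apart from powers of $\lambda$.

| Number of constraints | Unrestricted methods | $P$-methods and $Q$-methods |
|---|---|---|
| $m\le\kappa^{4/(3p+1)}$ | $\kappa^{2/(3p+1)}$ | $\kappa^{2/(3p+1)}$ |
| $\kappa^{4/(3p+1)}\le m\le\kappa^{2/(p+1)}$ | $\kappa^{2/(3p+1)}$ | $\sqrt m$ |
| $m\ge\kappa^{2/(p+1)}$ | $\kappa^{2/(3p+1)}$ | $\kappa^{1/(p+1)}$ |

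With first derivatives the three rows coincide, and staying inside costs at most logarithms. With second derivatives the order rises from $\kappa^{2/7}$ through $\sqrt m$ to $\kappa^{1/3}$. The quantity $\sqrt m$ thus arises from the available information alone, without self-concordance.

In the worst case, a $Q$-method without parameters matches, up to logarithms, every deterministic $P$-method, however well tuned. On particular families, confinement below the starting level can be costly. In Theorem 2(b), merely halving the initial gap takes on the order of $\sqrt m$ trials, although one trial at a worse point reveals the solution.

These conclusions have limits.

- They concern methods confined to the domain of $Q$. The technique given here does not minimize the reciprocal function $Q$ itself.
- Its levels are monotone, but the values of $f$ at successive trials under one level need not be.
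- The lower bound in Theorem 2(a) uses the fact that a refused trial returns no constraint values.
- The auxiliary minimizations are assumed exact and are not charged. They are convex for $p\le2$, but may be nonconvex for larger $p$. Reference 9 also bounds the linear algebra, so the improvement over it is in the number of evaluations only.

The constants and the power of $\lambda$ have not been optimized, and no computational tests have been made.
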